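# The Cost of Depth in Automated Market Makers with Small Orders: A Fee Threshold and Contracts That Drain the Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a unit of depth costs a venue that contracts optimally with its liquidity provider (LP). We work in the leader-follower game of Aqsha, Bergault and Sánchez-Betancourt (2025), with two risk-averse players, small orders, a moderate fee, little noise from other LPs, and trading stopped outside a compact set of prices and reserves. We identify an explicit unit cost that is strictly below loss-versus-rebalancing. If the fees attracted by depth fall short of this cost by an explicit margin, and the pool is not too deep, then the venue's gain from depth is bounded uniformly in the horizon. When the external price impact tends to zero and the pool can be almost emptied, the same cost gives the first-order correction to the venue's value, up to an explicit stopping error. This correction is of the order of the fourth root of the price impact. When the stopping error is negligible, every asymptotically optimal contract makes the LP drain and refill the pool repeatedly, and we compute how often and at what mispricing.

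## 1. Introduction

An automated market maker (AMM) quotes prices from the reserves that liquidity providers (LPs) deposit in a pool. A deeper pool attracts more liquidity takers (LTs), and it also loses more when its quote is stale. For a constant product pool with $Y$ units of an asset with price $S$ and arithmetic volatility $\sigma$, the loss accrues at rate $\sigma^2Y/(4S)$. This is the loss-versus-rebalancing (LVR) of Milionis et al. (2022), which is the usual measure of the cost of depth.

Several designs reduce this loss by changing the trading rules. Adams et al. (2024) auction the management of the pool, and Amini and Feinstein (2026) let an oracle enter the pricing rule. The idea of exposing only part of the reserves to arbitrage appears in McMenamin et al. (2022) and in Ko and Jeong (2026); in the latter model it saves up to one half of LVR. With the trading rules unchanged, Bergault et al. (2025) study an LP who may exit once. They find numerically that she leaves when the pool is badly mispriced.

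Our starting point is Aqsha et al. (2025), where a venue offers a contract to a representative LP who controls the depth. In their approximate solution, she adds liquidity whenever depth attracts order flow. To leading order, that approximation discards the effect of a trade on the pool's price, and with it the dependence of arbitrage losses on depth. This leaves a natural question. What does depth cost under the best contract, and is the answer LVR?

In this paper we show that the cost is lower than LVR when orders are small and external trading is cheap. We keep the jumps, the constant product rule and the exponential utilities, and we optimize over all contracts. Withdrawals do not move the pool's price, whereas an order moves it by an amount inversely proportional to depth. The LP can therefore withdraw, let a small volume of arbitrage correct the price, and deposit again. The cost of this round trip determines an explicit unit cost $c$, for which we prove three results.

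1. If the fee income from a unit of depth is below $c$ by an explicit margin, and depth is suitably capped, then in the small-order limit the gain from depth does not grow with the horizon (Theorem 1). Thus it is not enough that depth attracts order flow. For small price impact, this threshold is correct within a factor of $\sqrt{12}$ (Proposition 2).
2. As the external price impact $\mathfrak a$ and the minimum depth tend to zero, the venue pays $c$ per unit of depth and of time, to first order. In this limit $c$ is of order $\mathfrak a^{1/4}$ (Theorem 2).
3. In the same limit, every asymptotically optimal contract makes the LP almost empty the pool at an explicit frequency of order $\mathfrak a^{-1/4}$. A contract that avoids draining pays at least the whole of LVR (Theorem 3).

Proposition 2 and Theorems 2 and 3 involve a stopping error that is exponentially small in $S_0^2/(\sigma^2T)$. We know of no earlier work that derives repeated draining from optimality or computes the resulting cost.

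Several of our tools are borrowed. The form of the contracts comes from Aqsha et al. (2025) and El Euch et al. (2021). The limiting reset problem is of the fixed-cost type in Dixit (1991) and Cai et al. (2017), and the latter also prove lower bounds in probability. Our game has no fixed cost, but one emerges through the inequality of Modica and Mortola (1977). The withdrawal profile that attains it is that of Almgren and Chriss (2001).

Section 2 sets out the game. Sections 3 and 4 treat the LP and the venue, Section 5 evaluates the formulas, and Section 6 concludes. All proofs are in the appendix.

## 2. The model

### 2.1 Probabilistic framework

Fix a horizon $T>0$. Let $S$ be the external price, $Y$ the pool's reserve of the risky asset (its *depth*), $Z$ the pool's marginal price, and $D=Z-S$ the *mispricing*. The counting processes $N^+$ and $N^-$ record LT sales and purchases of size $\xi$.

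The filtration is generated by the canonical process $(W,B,N^+,N^-)$. The set $\mathcal A$ of strategies consists of the progressively measurable $\nu$ with $|\nu|\le\nu_\infty<\infty$. As in Aqsha et al. (2025), each $\nu$ defines a measure $\mathbb P^\nu$ by Girsanov's theorem. Under it, $W$ and $B^\nu=B-\int\nu\,dt/\eta$ are independent Brownian motions, $N^\pm$ have intensities
$$\lambda_t^\pm=\max\{a_0,\ a_1+a_2Y_{t-}\pm a_3D_{t-}\},$$
and
$$dS=\sigma\,dW,\qquad dY=\nu\,dt+\eta\,dB^\nu+\xi\,(dN^+-dN^-),\qquad dZ=Z_-\sum_\pm\Big(\frac{Y_-^2}{(Y_-\pm\xi)^2}-1\Big)dN^\pm .$$
Here $\sigma>0$, and $\eta>0$ measures the activity of other LPs.

These equations allow $S$ and $Y$ to become negative, so we make one change to the game. We stop all processes at the earlier of $T$ and the first exit from
$$\underline y<Y<\bar y,\qquad |S-S_0|<S_0/2,\qquad |D|<\bar D,$$
and we call this time $\tau$. We take $Z_0=S_0$, $2\xi\le\underline y<Y_0<\bar y$ and $0<\bar D\le S_0/4$. Before $\tau$ we have $S_0/4\le Z\le\bar Z:=7S_0/4$.

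### 2.2 The problem of the follower

The LP finances her deposits in the external market, where the temporary price impact is $\mathfrak a>0$. Her trading gain is
$$Q=-\mathfrak a\int_0^\tau\nu^2dt+\eta\int_0^\tau(S+Z)\,dB^\nu+\int_0^\tau Y\,dS+\sum_\pm\int_0^\tau\Delta^\pm dN^\pm,\qquad \Delta^\pm=\pm\xi\Big(S-\frac{Z_-Y_-}{Y_-\pm\xi}\Big).$$
Write $\mathrm{CE}^\nu_\varrho(X)=-\varrho^{-1}\log\mathbb E^\nu[e^{-\varrho X}]$. Given an $\mathcal F_T$-measurable reward $\mathfrak R$, she maximizes $\mathrm{CE}^\nu_\gamma(\mathfrak R+Q)$ over $\mathcal A$, where $\gamma>0$. The pair $(\mathfrak R,\nu)$ is *feasible* if $\nu$ is a maximizer and gives her at least her reservation value $P_0$.

### 2.3 The problem of the leader

The venue has risk aversion $\zeta>0$ and collects a fee $\mathfrak r$ per trade. Set
$$g_0=2a_1\mathfrak r,\qquad b=2a_2\mathfrak r,\qquad q=2a_3\xi,\qquad d_0=\frac{a_1-a_0}{a_3},\qquad \kappa=\frac{\gamma\zeta}{\gamma+\zeta},\qquad k=\frac{\kappa\sigma^2}{2}.$$
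When $|D|\le d_0$ the intensities are linear and fees accrue at rate $g_0+bY$. We measure the venue's performance by its *gain from depth*,
$$\Gamma(\mathfrak R,\nu)=\mathrm{CE}^\nu_\zeta\big(\mathfrak r(N^+_\tau+N^-_\tau)-\mathfrak R\big)+P_0-g_0T .$$
Let $\Gamma^*$ be the supremum of $\Gamma$ over feasible pairs.

When we let $\xi\to0$, we split a given volume into smaller orders. That is, $a_i=\alpha_i/\xi$ and $\mathfrak r=\phi\,\xi$, with $\alpha_i$ and $\phi$ fixed. This leaves $g_0,b,q,d_0$ unchanged. The following condition holds throughout.

**Condition 1.** We have $\alpha_1>\alpha_0>0$, $\alpha_2\ge0$, $\alpha_3>0$ and $0<\phi\le3d_0$.

The bound on $\phi$ ensures that the extra fees earned by a mispriced pool do not outweigh its trading losses.

## 3. Solving the problem of the LP

We need only the following implementation result. It is an instance of the construction in Aqsha et al. (2025).

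**Proposition 1.** *For $\hat\nu\in\mathcal A$, let*
$$\begin{aligned}\mathfrak R^{\hat\nu}={}&P_0+2\mathfrak a\eta\int_0^\tau\hat\nu\,dB-\mathfrak a\int_0^\tau\hat\nu^2dt-\frac\kappa\zeta\int_0^\tau Y\,dS-\sum_\pm\int_0^\tau\Delta^\pm dN^\pm\\&+\frac\gamma2\int_0^\tau\Big[\Big(\frac{\kappa\sigma Y}{\gamma}\Big)^2+\eta^2(S+Z+2\mathfrak a\hat\nu)^2\Big]dt .\end{aligned}$$
*This reward has exponential moments of all orders, uniformly over $\mathcal A$. The LP's unique best response on $[0,\tau]$ is $\hat\nu$, and it gives her exactly $P_0$.*

The net deposit in the pool is $\eta\,dB$. The contract therefore pays $2\mathfrak a\hat\nu$ per unit deposited, and it rewards withdrawals when $\hat\nu<0$.

## 4. Solving the problem of the venue

### 4.1 The unit cost of depth

Consider a process $dx=-\theta x\,dt+\sigma\,dW$, with $\theta\ge0$, which costs $qx^2$ per unit of time and can be reset to zero at a price $F$. Let $\psi(x)=e^{-\theta x^2/\sigma^2}$. For a barrier $h>0$, define
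$$\rho_h=q\,\frac{\int_0^hx^2\psi(x)\,dx}{\int_0^h\psi(x)\,dx},\qquad u_h(x)=\frac2{\sigma^2}\int_0^{|x|\wedge h}\frac1{\psi(y)}\int_0^y(\rho_h-qz^2)\psi(z)\,dz\,dy,$$
$$\mathsf t_h=\frac2{\sigma^2}\int_0^h\frac1{\psi(y)}\int_0^y\psi(z)\,dz\,dy .$$
The last quantity is the mean time needed to reach $\pm h$ from zero.

**Lemma 1.** *For each $F>0$ there is a unique $h=h(\theta,F)$ with $u_h(h)=F$. Write $\rho(\theta,F)=\rho_h$, $n(\theta,F)=1/\mathsf t_h$ and $u=u_h$.*

*(i) The function $u$ is $C^1$ with Lipschitz derivative, and is strictly increasing on $[0,h]$. Moreover $\rho<qh^2$ and, for $|x|\ne h$,*
$$\tfrac12\sigma^2u''-\theta xu'=(\rho-qx^2)\,\mathbf 1_{|x|<h}.$$

*(ii) We have $0\le xu'\le2u\le2F$ and $(u')^2\le4\rho F/\sigma^2$.*

*(iii) The functions $h,\rho,n$ are continuous, and $\partial_F\rho=n$. As $F\to\infty$, $\rho$ increases strictly to $q\sigma^2/(2\theta)\in(0,\infty]$.*

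*(iv) Replacing $(\theta,F)$ by $(\theta/l,l^2F)$ multiplies $h,\rho,n$ by $\sqrt l,\ l,\ 1/l$, respectively. For $\theta=0$, we have $h=(6\sigma^2F/q)^{1/4}$, $\rho=(2q\sigma^2F/3)^{1/2}$ and $n=\sigma^2/h^2$.*

At depth $Y$ the mispricing reverts at a rate close to $2qZ/Y$. The proofs show that emptying and refilling a pool at its optimal depth costs $2\sqrt{\mathfrak ak}\,Y^2$, to leading order. By (iv), the corresponding value of $\rho$ is proportional to $Y$. We therefore define the *unit cost of depth* as
$$c(Z)=\rho\big(2qZ,\ 2\sqrt{\mathfrak ak}\big),\qquad\text{so that}\qquad c_0:=c(0)=2\sigma\sqrt{q/3}\;(\mathfrak ak)^{1/4}.$$
By (iii), $c(Z)$ is strictly below $\sigma^2/(4Z)$, the LVR of a unit of depth, and converges to it as $\mathfrak a\to\infty$.

### 4.2 A fee threshold

Our first theorem holds for a fixed price impact.

**Theorem 1.** *Let $F=2\sqrt{\mathfrak ak}$. Suppose that $h(2q\bar Z,F)\sqrt{\bar y}\le d_0$ and*
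$$b\ \le\ \frac{c(\bar Z)}{1+\sqrt{2\mathfrak aq}+\sqrt{F\bar y/\bar Z}} .\tag{4.1}$$
*Then, for every horizon $T$ and with the other parameters fixed,*
$$\limsup_{\xi,\eta\to0}\Gamma^*\le2\sqrt{\mathfrak ak}\;\bar y^{\,2}.$$

### 4.3 Small price impact

We now take a joint limit. We have not optimized the exponents below.

**Condition 2.** The parameter $\varepsilon=\mathfrak a^{1/4}$ tends to zero, with
$$\underline y=\varepsilon^3,\qquad \xi\le\varepsilon^8,\qquad\eta\le\varepsilon^4,\qquad\nu_\infty\ge\varepsilon^{-3},\qquad \varepsilon S_0\to s\in[0,\infty).$$
The parameters $T,\sigma,\gamma,\zeta,\alpha_i,\phi,Y_0,\bar y,\bar D$ are fixed.

If $s>0$, then $c(S_0)$ and LVR are both of order $\varepsilon$, and their ratio converges to a limit in $(0,1)$. If $s=0$, which includes a fixed $S_0$, then $c(S_0)\sim c_0$ and the ratio tends to zero. We write
$$Y^*=\frac b{2k},\qquad p=\exp\Big(-\frac{S_0^2}{9\sigma^2T}\Big).$$
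The depth $Y^*$ maximizes $bY-kY^2$, which is fee income less the joint cost of bearing price risk. The number $p$ controls the probability that a large price move stops the game. Constants in $O(p)$ depend only on the fixed parameters, and in particular not on $S_0$.

**Theorem 2.** *Assume Condition 2 and $0<Y^*<\bar y$. Then*
$$-o(\varepsilon)-O(p)\ \le\ \Gamma^*-\Big(\frac{b^2}{4k}-c(S_0)\,Y^*\Big)T\ \le\ o(\varepsilon).$$

To describe the optimal behaviour, set
$$D^*=\sqrt{Y^*}\;h\big(2qS_0,2\sqrt{\mathfrak ak}\big),\qquad n^*=n\big(2qS_0,2\sqrt{\mathfrak ak}\big)/Y^*.$$
These are of order $\mathfrak a^{1/8}$ and $\mathfrak a^{-1/4}$. The lower bound in Theorem 2 comes from a contract of Proposition 1. Under it, the LP holds depth $Y^*$ until $|D|$ reaches $(1+o(1))D^*$. She then withdraws almost everything, waits briefly, and deposits again.

The next theorem shows that this behaviour is necessary. For $0<\delta<Y^*/4$, let $t_0=0$ and
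$$r_i=\inf\{t\ge t_{i-1}:Y_t\ge Y^*-\delta\},\qquad t_i=\inf\{t\ge r_i:Y_t\le\delta\},\qquad i\ge1.$$
We call $t_1,t_2,\dots$ the *drains*, and $K^\delta_t$ counts those in $[0,t]$.

**Theorem 3.** *Assume the hypotheses of Theorem 2. Fix $0<\delta<Y^*/4$ and $\beta\in(0,1)$, and take a feasible pair $(\mathfrak R,\nu)$ for each $\varepsilon$. Limits of random variables are in $\mathbb P^\nu$-probability.*

*(a) Suppose that $p=o(\varepsilon)$ and $\Gamma(\mathfrak R,\nu)=\Gamma^*-o(\varepsilon)$. Then $\tau\to T$, $\int_0^\tau(Y-Y^*)^2dt\to0$, and*
$$K_t^\delta/n^*\to t\qquad\text{for every }t\in[0,T].$$
*The time spent with $|D|>(1+\beta)D^*$ tends to zero. So does the proportion of drains with $|D_{t_i}|<(1-\beta)D^*$.*

*(b) Suppose instead that $K^\delta_T/n^*\to0$, as happens if the depth stays above $\delta$. Then*
$$\liminf\ \frac1\varepsilon\Big(\frac{b^2T}{4k}-\Gamma(\mathfrak R,\nu)\Big)\ \ge\ \lim\ \frac1\varepsilon\,\frac{\sigma^2Y^*T}{4S_0}\ \in(0,\infty].$$

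Lastly, we give a converse to Theorem 1.

**Proposition 2.** *Assume Condition 2 with $s=0$, except that $\alpha_2$ varies so that $b/c_0$ is a fixed positive number. Then*
$$\Gamma^*\ \ge\ \frac{5T}{48k}\big(b^2-12c_0^2\big)-\sqrt{\mathfrak ak}\,Y_0^2-o(\sqrt{\mathfrak a})-O(p).$$

**Remark 1.** When $s=0$, the first hypothesis of Theorem 1 holds for small $\mathfrak a$, and the right side of (4.1) is $(1+o(1))c_0$. Take $p=o(\sqrt{\mathfrak a})$, and let $\xi,\eta\to0$ before $\mathfrak a\to0$. The upper limit of $\Gamma^*/\sqrt{\mathfrak a}$ is then bounded above in $T$ if $b/c_0<1$, and its lower limit grows at least linearly in $T$ if $b/c_0>\sqrt{12}$. We do not determine the exact threshold between these values.

## 5. Numerical results

The ratio of $c(Z)$ to LVR depends only on the number $16qZ^2\sqrt{\mathfrak ak}/\sigma^2$. It equals the variance of a standard normal variable conditioned to lie in $[-z,z]$, where $z=h\sqrt{2\theta}/\sigma$. The table evaluates the formulas of Section 4.1.

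| $16qZ^2\sqrt{\mathfrak ak}/\sigma^2$ | barrier $z$ | $c(Z)$ as a share of LVR | time between drains, in units of $1/\theta$ |
|---|---|---|---|
| 0.0051 | 0.5 | 8% | 0.13 |
| 0.078 | 1 | 29% | 0.60 |
| 0.98 | 2 | 77% | 4.5 |
| 3.4 | 3 | 97% | 43 |

Next, take the ETH-USDC parameters with which Aqsha et al. (2025) illustrate depth-driven order flow. With time in days, these give $S_0=2820$, $\sigma\approx160$, $q=8160$, $\phi=28.2$, $b\approx0.169$, $\kappa\approx10^{-18}$ and $\mathfrak a=5\times10^{-6}$. In their approximate solution the LP adds about 8,000 ETH.

We choose $a_0=1$ at their order size, so that $d_0\approx10.4$, and $\bar y=10^5$. Then Condition 1 holds, $h\sqrt{\bar y}\approx3.2$ and $c(\bar Z)\approx0.25$. The right side of (4.1) is about $0.19$, which exceeds $b$.

Theorem 1 therefore bounds the gain from depth by about 5 USDC over any horizon, although the initial depth alone attracts 8,460 USDC of fees a day. This concerns the same volume split into small orders. Our theorems do not cover their order size of 300 ETH.

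## 6. Conclusion

With small orders and cheap external trading, the best contract buys depth for less than LVR, and it can do so only by repeatedly removing almost all of it. Depth is worth paying for only if the fees it attracts exceed a positive threshold.

Two features of the model matter for the saving. Arbitrageurs keep trading when the pool is shallow, and the LP can withdraw nearly all the liquidity. By Theorem 3(b), any fixed amount of locked liquidity restores the whole of LVR in our limit.

## Appendix A. Proofs

### A.1 Lemmas

**Proof of Proposition 1.** All integrands and intensities are bounded before $\tau$, which gives the exponential moments. For $\nu\in\mathcal A$, let
$$M=\frac{\kappa\sigma}{\gamma}\int Y\,dW+\eta\int(S+Z+2\mathfrak a\hat\nu)\,dB^\nu .$$
Since $\kappa/\gamma+\kappa/\zeta=1$,
$$\mathfrak R^{\hat\nu}+Q=P_0-\mathfrak a\int_0^\tau(\nu-\hat\nu)^2dt+M_\tau+\tfrac\gamma2\langle M\rangle_\tau .\tag{A.1}$$
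The variable $\exp(-\gamma M_\tau-\frac12\gamma^2\langle M\rangle_\tau)$ is positive and has mean one under $\mathbb P^\nu$. Hence her certainty equivalent is at most $P_0$, with equality exactly when $\nu=\hat\nu$ a.e. on $[0,\tau]$. ∎

**Proof of Lemma 1.** Clearly $0<\rho_h<qh^2$. The function $\rho_h-qz^2$ changes sign once on $[0,h]$, and its integral against $\psi$ is zero. So $u_h'>0$ on $(0,h)$ and $u_h'(h)=0$. Differentiation gives the equation in (i). Also
$$\frac{d\rho_h}{dh}=\frac{(qh^2-\rho_h)\psi(h)}{\int_0^h\psi}>0,\qquad \frac{d}{dh}\,u_h(h)=\mathsf t_h\,\frac{d\rho_h}{dh}.$$
If $\theta=0$, then $\rho_h=qh^2/3$ and $u_h(h)=qh^4/(6\sigma^2)$. If $\theta>0$ and $h\to\infty$, then $\rho_h\uparrow q\sigma^2/(2\theta)$ and $u_h'(x)\uparrow qx/\theta$ for $x>0$. In both cases $u_h(h)$ increases strictly from $0$ to $\infty$, and it is jointly continuous in $(\theta,h)$. This proves existence, uniqueness and (iii). For (iv), replace $u(x)$ by $l^2u(x/\sqrt l)$.

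For (ii), let $f=xu''-u'$ on $[0,h)$. Differentiating the equation and using $\theta u'\le qx$ gives
$$\tfrac12\sigma^2f'=x\big(\theta f+2(\theta u'-qx)\big)\le\theta xf .$$
As $f(0)=0$, we get $f\le0$. Thus $u'(x)/x$ decreases from $2\rho/\sigma^2$. It follows that $u(x)\ge xu'(x)/2$ and $(u')^2=(u'/x)(xu')\le4\rho F/\sigma^2$. ∎

Define the net order flow and the cost of mispricing, both functions of $(Y,D)$, by
$$I=\xi(\lambda^+-\lambda^-),\qquad G=DI+g_0+bY-\mathfrak r(\lambda^++\lambda^-).$$
They do not depend on $\xi$. Since $\Delta^\pm=\mp\xi D+\xi^2Z/(Y\pm\xi)$, and $\xi\lambda^\pm$ is bounded before $\tau$,
$$\sum_\pm\lambda^\pm(\mathfrak r+\Delta^\pm)=g_0+bY-G+O(\xi Z/Y).\tag{A.2}$$

**Lemma 2.** *If $|D|\le d_0$, then $I=qD$ and $G=qD^2$. In general, $I/D\in[q/2,q]$, $G\ge q\min(D^2,d_0^2)$ and $G\ge I^2/(2q)$.*

*Proof.* By symmetry, take $D\ge0$. The intensities are linear for $D\le x_1:=(\alpha_1+\alpha_2Y-\alpha_0)/\alpha_3$, and $x_1\ge d_0$. There $I=qD$ and $G=qD^2$. If $D=x_1+z$ with $z\ge0$, then $I=\alpha_3(2x_1+z)$. Since $\phi\le3x_1$,
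$$G=\alpha_3\big[(x_1+z)(2x_1+z)-\phi z\big]\ge\alpha_3(2x_1^2+z^2).$$
The claims follow from $q=2\alpha_3$. ∎

**Lemma 3.** *Let $dH=\mu\,dt+\beta^WdW+\beta^BdB^\nu+\sum_\pm j^\pm dN^\pm$ on $[0,\tau]$, with bounded coefficients, and let $\varrho>0$. There is a measure $\mathbb Q\sim\mathbb P^\nu$ under which $W$ and $B^\nu$ have drifts $-\varrho\beta^W$ and $-\varrho\beta^B$, the intensities are $\lambda^\pm e^{-\varrho j^\pm}$, and*
$$\mathbb E^\nu e^{-\varrho(H_\tau-H_0)}=\mathbb E^{\mathbb Q}e^{-\varrho\int_0^\tau\mathfrak g\,dt},\qquad \mathfrak g=\mu-\frac\varrho2\big((\beta^W)^2+(\beta^B)^2\big)+\sum_\pm\lambda^\pm\frac{1-e^{-\varrho j^\pm}}\varrho .$$

*Proof.* By Itô's formula, $\exp(-\varrho(H-H_0-\int\mathfrak g\,dt))$ is a stochastic exponential with bounded characteristics. Take its terminal value as the density and apply Girsanov's theorem. ∎

Let $\Pi_t$ be the players' joint gain up to time $t$, so that $\Pi_\tau=Q+\mathfrak r(N_\tau^++N_\tau^-)$. Hölder's inequality gives $\mathrm{CE}_\gamma(X)+\mathrm{CE}_\zeta(X')\le\mathrm{CE}_\kappa(X+X')$. Hence every feasible pair satisfies
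$$\Gamma(\mathfrak R,\nu)\le\mathrm{CE}^\nu_\kappa(\Pi_\tau)-g_0T.\tag{A.3}$$

### A.2 Proof of Theorem 1

Let $u$, $h$ and $c=c(\bar Z)$ correspond to $(2q\bar Z,F)$. Put $e_0=\sqrt{2\mathfrak aq}$, $\omega=\sqrt{F\bar y/\bar Z}$ and $\chi=1/(1+e_0+\omega)$. With $z=D/\sqrt Y$, define
$$v(Y,D)=\chi\,Y^2\big(u(z)-F/2\big).$$
Then $v_Y=\chi Y(2u-F-zu'/2)$, $v_D=\chi Y^{3/2}u'$ and $v_{DD}=\chi Yu''$. Lemma 1(ii) and $c<\sigma^2/(4\bar Z)$ give
$$|v|\le F\bar y^2/2,\qquad |v_Y|\le\chi FY,\qquad|v_D|\le\chi\omega Y.$$
Consider the expression
$$\mathfrak g_0=bY-G-\mathfrak a\nu^2-(\nu+I)v_Y+\Big[\frac{2ZI}Yv_D-\frac{\sigma^2}2v_{DD}\Big]-k(Y+v_D)^2 .$$
We show that $\mathfrak g_0\le0$ whenever $|z|\neq h$.

If $|z|<h$, then $|D|\le d_0$. As $Z\le\bar Z$ and $zu'\ge0$, the bracket is at most $\chi Y(qz^2-c)=\chi(G-cY)$. If $|z|>h$, the bracket vanishes and $G\ge qh^2Y\ge cY$, so the same bound holds. Next, by Lemma 2,
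$$-\mathfrak a\nu^2-\nu v_Y\le\frac{v_Y^2}{4\mathfrak a},\qquad-(1-\chi)G-Iv_Y\le\frac{q\,v_Y^2}{2(1-\chi)}.$$
Using $F^2=4\mathfrak ak$ and $1-\chi\omega=\chi(1+e_0)$, we obtain
$$\mathfrak g_0\le(b-\chi c)Y+k\chi^2Y^2\Big[1+\frac{e_0^2}{1-\chi}-(1+e_0)^2\Big]\le0,$$
where the last step uses (4.1) and $1/(1-\chi)\le1+1/e_0$.

The function $v$ has a locally Lipschitz gradient on $\{Y>0\}$, and $v_{DD}$ enters $\mathfrak g_0$ linearly with a constant coefficient. So for any $\iota>0$, mollification gives a smooth $\tilde v$ with $|\tilde v-v|\le\iota$ near the domain, and for which $\mathfrak g_0\le\iota$ everywhere in the domain.

Apply Lemma 3 with $\varrho=\kappa$ to $H_t=\Pi_t-g_0t-\tilde v(Y_t,D_t)$. The jumps of $H$, $Y$ and $D$ are $O(\xi)$, and the intensities are $O(1/\xi)$. By (A.2) and Taylor's formula, $\mathfrak g=\mathfrak g_0+O(\xi+\eta^2)$, uniformly over states and strategies. Therefore
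$$\mathrm{CE}^\nu_\kappa(\Pi_\tau)\le g_0T+F\bar y^2+(T+2)\iota+o(1).$$
Use (A.3) and let $\iota\to0$. ∎

### A.3 Estimates under Condition 2

From now on, $C$ and the constants in $O(\cdot)$ do not depend on $\varepsilon$ or on the contract. Define the loss
$$\Lambda=\int_0^\tau\big[k(Y-Y^*)^2+\mathfrak a\nu^2+G\big]dt+\big(g_0+k(Y^*)^2\big)(T-\tau)\ \ge0 .$$
Before $\tau$ we have $\xi Z/Y=O(\varepsilon^4)$ and $\eta(S+Z)=O(\varepsilon^3)$. For $H=\Pi$ and $\varrho=\kappa$, Lemma 3 and (A.2) give
$$\mathfrak g=g_0+bY-kY^2-\mathfrak a\nu^2-G+O(\varepsilon^4).$$
By (A.3) and Jensen's inequality, every feasible pair satisfies
$$\frac{b^2T}{4k}-\Gamma(\mathfrak R,\nu)\ge\mathbb E^{\mathbb Q}[\Lambda]-O(\varepsilon^4).\tag{A.4}$$

Now let $|\nu|\le C\varepsilon^{-2}$ and take the contract $\mathfrak R^\nu$. By (A.1), the venue receives $\Pi_\tau-M_\tau-\frac\gamma2\langle M\rangle_\tau-P_0$. Its coefficients are $\beta^W=\kappa\sigma Y/\zeta$, $\beta^B=-2\mathfrak a\eta\nu$ and $j^\pm=\mathfrak r+\Delta^\pm$. Lemma 3 with $\varrho=\zeta$ yields the same expansion of $\mathfrak g$, because $\kappa^2/\gamma+\kappa^2/\zeta=\kappa$. Here $\Lambda\le C$, so under the corresponding measure $\mathbb Q$,
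$$\frac{b^2T}{4k}-\Gamma(\mathfrak R^\nu,\nu)\le\mathbb E^{\mathbb Q}\big[\Lambda+C\Lambda^2\big]+O(\varepsilon^4).\tag{A.5}$$

Under either measure $\mathbb Q$, the drift of $W$ is $-\kappa\sigma Y$, that of $B^\nu$ is $O(\varepsilon^3)$, and the intensities are $\lambda^\pm(1+O(\xi))$. The densities $d\mathbb Q/d\mathbb P^\nu$ and $d\mathbb P^\nu/d\mathbb Q$ thus have bounded second moments. Convergence in probability is therefore the same under $\mathbb Q$ and $\mathbb P^\nu$. Also, $\sup|S-S_0|$ is bounded in $L^2(\mathbb Q)$, and it reaches $S_0/2$ with probability $O(p)$.

The jumps of $Z$ equal $\mp2\xi Z/Y+O(\xi^2Z/Y^2)$. Hence, on $[0,\tau]$,
$$dY=\big(\nu+I+O(\varepsilon^7)\big)dt+dM^Y,\qquad dD=\big(-mD+O(1)\big)dt+dM^D,\tag{A.6}$$
where $m=(2Z/Y)(I/D)\ge qZ/Y$, with $I/D=q$ at $D=0$. The $\mathbb Q$-martingales $M^Y$ and $M^D$ have jumps $O(\varepsilon^8)$ and $O(\varepsilon^4)$, respectively, and
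$$\frac{d\langle M^Y\rangle}{dt}=O(\varepsilon^8),\qquad\frac{d\langle M^D\rangle}{dt}=\sigma^2+O\Big(\frac{\varepsilon^8S_0^2}{Y^2}\Big)=\sigma^2+O(\varepsilon^2S_0^2).\tag{A.7}$$

For Theorems 2 and 3, set $\theta=2qs/Y^*$ and $F^*=2\sqrt k\,(Y^*)^2$, and drop $\theta$ from the notation. Lemma 1(iii) and (iv), with $l=Y^*/\varepsilon$, give
$$c(S_0)Y^*/\varepsilon\to\rho(F^*),\qquad D^*/\sqrt\varepsilon\to h(F^*),\qquad\varepsilon n^*\to n(F^*).\tag{A.8}$$

**Lemma 4.** *Fix $F,\delta>0$, and let $u$ correspond to $(\theta,F)$. Put $x_t=D_t/\sqrt\varepsilon$ and $w_t=\varepsilon^2u(x_t)$. For small $\varepsilon$, on $\{t\le\tau,\ Y_{t-}\ge\delta\}$,*
$$dw+G\,dt=\varepsilon\big(\rho(F)+e_t\big)dt+\big(G-\varepsilon\rho(F)\big)\mathbf 1_{|x|>h(F)}\,dt+dM^w .$$
*Here $|e_t|\le C\big(|Y_t-Y^*|+\varepsilon|S_t-S_0|\big)+o(1)$, with a deterministic $o(1)$, and $M^w$ is a $\mathbb Q$-martingale with $d\langle M^w\rangle/dt=O(\varepsilon^3)$. The constants may depend on $F$ and $\delta$.*

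*Proof.* As a function of $D$, $w$ has first derivative $O(\varepsilon^{3/2})$ and a.e. second derivative $O(\varepsilon)$, so the Itô–Meyer formula applies. Where $u'\ne0$ we have $|D|\le d_0$, and hence $m=2qZ/Y$. By (A.6) and (A.7), the drift of $w$ is
$$\varepsilon\Big[\tfrac12\sigma^2u''(x)-\frac{2q\varepsilon Z}{Y}\,xu'(x)\Big]+O(\varepsilon^{3/2}).$$
For $Y\ge\delta$, the difference $2q\varepsilon Z/Y-\theta$ obeys the bound stated for $e_t$. Now use Lemma 1(i), and $G=\varepsilon qx^2$ for $|x|\le h(F)$. The bracket of $M^w$ is at most $C\varepsilon^3\langle M^D\rangle$. ∎

### A.4 Contracts that drain the pool

Let $y$ be an adapted Lipschitz target with $y_0=Y_0$, $2\varepsilon^3\le y\le\bar y-\varepsilon^3$ and $|y'|\le C\varepsilon^{-2}$. We implement $\nu=y'-I$ by Proposition 1 and work under the measure in (A.5).

Put $U=D+\int mD\,dt$ and $L=\varepsilon^{3/2}$. Let $\Omega_0$ be the event that, up to $\tau$,
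$$|Y-y|\le\varepsilon^3/2,\qquad|S-S_0|<S_0/2,\qquad|U_t-U_r|\le\varepsilon^{2/3}\ \text{ whenever }|t-r|\le3L .$$

A martingale starting at zero, with jumps bounded by $j$ and predictable bracket bounded by $V$, satisfies $\mathbb Q(\sup|M|\ge z)\le2\exp(-z^2/(2V+2jz))$ (van de Geer, 1995). Apply this to $M^Y$, and to $M^D$ on each of $O(1/L)$ consecutive intervals of length $3L$. By (A.6) and (A.7), each bound is $O(\exp(-\varepsilon^{-1/6}/C))$. Hence $\mathbb Q(\Omega_0^c)=O(\varepsilon^3)+O(p)$, and $\Omega_0^c$ contributes at most this order to (A.5).

Write $E_{r,t}=\exp(-\int_r^tm)$. Variation of constants and integration by parts give
$$D_t-E_{r,t}D_r=E_{r,t}(U_t-U_r)+\int_r^t(U_t-U_z)\,m_zE_{z,t}\,dz .$$
The weights on the right are non-negative and sum to one. So on $\Omega_0$,
$$|D_t-E_{r,t}D_r|\le\varepsilon^{2/3}\qquad\text{for }r\le t\le(r+3L)\wedge\tau.\tag{A.9}$$
A *pause* is an interval of length $\varepsilon^{5/2}$ on which $y=2\varepsilon^3$. On $\Omega_0$ we have $m\ge\varepsilon^{-3}/C$ during a pause. If $[r,t]$ contains a pause, then $E_{r,t}\le\exp(-\varepsilon^{-1/2}/C)$.

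**Proof of the lower bound in Theorem 2.** Let $\mu=\sqrt{k/\mathfrak a}$ and $f(t)=\sinh(\mu t)/\sinh(\mu L)$. Since $\mu L\to\infty$, we have $|f'|\le C\varepsilon^{-2}$ on $[0,L]$ and
$$\int_0^L\big(kf^2+\mathfrak af'^2\big)dt=\sqrt{\mathfrak ak}\,\coth(\mu L)=\varepsilon^2\big(\sqrt k+o(1)\big).\tag{A.10}$$
The target starts with $y_t=Y^*+(Y_0-Y^*)f(L-t)$ on $[0,L]$. It then alternates between two phases.

- In a *rest*, $y=Y^*$ until $|D|\ge h(F^*)\sqrt\varepsilon$.
- In a *round trip*, $y$ follows $Y^*-(Y^*-2\varepsilon^3)f$ for a time $L$, pauses, and returns along the reversed path.

A round trip lasts less than $3L$. On $\Omega_0$, (A.9) shows by induction that every rest begins with $|D|\le2\varepsilon^{2/3}$ and that $|D|\le C\sqrt\varepsilon$ throughout. In particular, $\tau=T$.

On $\Omega_0$, replacing $(Y,\nu)$ by $(y,y')$ in $k(Y-Y^*)^2+\mathfrak a\nu^2$ changes $\Lambda$ by $O(\varepsilon^2)$. After this replacement, (A.10) shows that the initial phase costs $O(\varepsilon^2)$ and each round trip costs at most $\varepsilon^2(F^*+o(1))$. Indeed, the pause and the term $G$ add only $O(\varepsilon^{5/2})$ per round trip.

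Take $w$ from Lemma 4 with $F=F^*$. Each round trip follows a rest in which $w$ rises by $\varepsilon^2(F^*-o(1))$, and in an unfinished rest $w$ falls by at most $\varepsilon^2F^*$. Hence, on $\Omega_0$,
$$\begin{aligned}\Lambda&\le(1+o(1))\int_{\text{rests}}(G\,dt+dw)+O(\varepsilon^2)\\&\le\varepsilon\rho(F^*)T+o(\varepsilon)+C\varepsilon^2\sup|S-S_0|+2\Big|\int_{\text{rests}}dM^w\Big| .\end{aligned}$$
The second line uses Lemma 4 and the fact that $|x|\le h(F^*)$ at almost every time in a rest. The last term is $O(\varepsilon^{3/2})$ in $L^2(\mathbb Q)$. Thus $\mathbb E^{\mathbb Q}[\Lambda;\Omega_0]\le\varepsilon\rho(F^*)T+o(\varepsilon)$ and $\mathbb E^{\mathbb Q}[\Lambda^2;\Omega_0]=O(\varepsilon^2)$. Conclude with (A.5) and (A.8). ∎

**Proof of Proposition 2.** Now $b$ and $Y^*$ are $O(\varepsilon)$. The estimates (A.5)–(A.7) and (A.9) remain valid, as they are uniform for bounded $\alpha_2$.

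Start with $y_t=2\varepsilon^3+(Y_0-2\varepsilon^3)f(L-t)$ on $[0,L]$. Then alternate pauses with the arches
$$y_t=2\varepsilon^3+6A\,t(\ell-t)/\ell^2,\quad 0\le t\le\ell,\qquad\text{where }\ \ell=\sqrt{10\mathfrak a/k},\quad A=\frac{5b}{24k},$$
and $t$ is measured from the start of the arch. The time average of $by-ky^2-\mathfrak ay'^2$ over an arch is
$$bA-\frac65kA^2-\frac{12\mathfrak aA^2}{\ell^2}+o(\varepsilon^2)=\frac{5b^2}{48k}+o(\varepsilon^2).$$
The pauses take a vanishing fraction of the time. On $\Omega_0$, (A.9) gives $|D|\le C\varepsilon^{2/3}$. Hence $\tau=T$, the replacement of $(Y,\nu)$ by $(y,y')$ costs $o(\varepsilon^2)$, and $\Lambda^2=O(\varepsilon^{8/3})$. By (A.10), the initial phase costs $\sqrt{\mathfrak ak}\,Y_0^2+o(\varepsilon^2)$.

It remains to bound the integral of $G=qD^2$. Let a pause start at time $r$, and put $\tilde D_t=D_t-E_{r,t}D_r$. Then $\tilde D_r=0$ and $d\tilde D=-m\tilde D\,dt+dU$, with $m\geq0$. Since $s=0$, Itô's formula and (A.7) give
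$$\mathbb E^{\mathbb Q}\tilde D_t^2\le\int_r^t\big(\sigma^2+o(1)+C\,\mathbb E^{\mathbb Q}|\tilde D_z|\big)dz .$$
As $\tilde D$ is bounded, for $t-r=O(\varepsilon^2)$ this first gives $\mathbb E^{\mathbb Q}|\tilde D_t|=O(\varepsilon)$, and then $\mathbb E^{\mathbb Q}\tilde D_t^2\le(\sigma^2+o(1))(t-r)$. On $\Omega_0$, the difference $D-\tilde D$ is exponentially small from the end of this pause to the end of the next. Therefore
$$\mathbb E^{\mathbb Q}\Big[\int_0^TG\,dt;\Omega_0\Big]\le\frac{q\sigma^2\ell}2\,T+o(\varepsilon^2)=\frac{5T}{48k}\cdot\frac{18\sqrt{10}}5\,c_0^2+o(\varepsilon^2).$$
Since $18\sqrt{10}/5<12$, the claim follows from (A.5). ∎

### A.5 Draining is necessary

Take any feasible pairs and the measures $\mathbb Q$ of (A.4). Along subsequences with $\mathbb E^{\mathbb Q}\Lambda/\varepsilon\to\infty$, the upper bound in Theorem 2 and Theorem 3(b) are immediate. So assume that $\mathbb E^{\mathbb Q}\Lambda=O(\varepsilon)$. Then $T-\tau$ and $\int_0^\tau(Y-Y^*)^2dt$ tend to zero in probability. We write $o_{\mathbb Q}(1)$ for any term that does so.

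Let $J\subset(0,T]$ be a deterministic interval containing $K_J^\delta$ drains. Set
$$\mathcal G_J=\int_{J\cap[0,\tau]}G\,dt,\qquad\mathcal E_J=\int_{J\cap[0,\tau]}\big[k(Y-Y^*)^2+\mathfrak a\nu^2\big]dt .$$

**Step 1: few drains imply a large mispricing.** Let $\mathcal O=\bigcup_i(r_i,t_i]\cap(0,\tau]$. On $\mathcal O$ we have $Y_-\ge\delta$. Almost everywhere else in $[0,\tau]$ we have $Y<Y^*-\delta$, so the complement of $\mathcal O$ in $[0,T]$ has length $o_{\mathbb Q}(1)$.

Fix $F>0$ and integrate the identity of Lemma 4 over $J\cap\mathcal O$. The terms in $e$ and $M^w$ contribute $\varepsilon\,o_{\mathbb Q}(1)$. Over a component that ends at a drain $t_i$, the process $w$ rises by at most $\varepsilon^2u(x_{t_i})$. There is at most one other component, and over it $w$ rises by at most $\varepsilon^2F$. By Lemma 2, $G\ge\varepsilon qh(F)^2$ when $|x|>h(F)$. Hence
$$\mathcal G_J/\varepsilon\ \ge\ \rho(F)|J|-F\,\varepsilon K^\delta_J+R_J-o_{\mathbb Q}(1),\tag{A.11}$$
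where
$$R_J=\varepsilon\sum_{t_i\in J}\big(F-u(x_{t_i})\big)+\big(qh(F)^2-\rho(F)\big)\,\big|\{t\in J\cap\mathcal O:|x_t|>h(F)\}\big|\ \ge0 .$$

**Step 2: each drain has a fixed cost.** With probability tending to one, $\sup|M^Y|\le\varepsilon^3$; we work on this event. The process $\tilde Y=Y-M^Y$ is Lipschitz, with $|\tilde Y'|\le|\nu|+C$. Therefore
$$2\varepsilon^2\sqrt k\,|\tilde Y-Y^*|\,|\tilde Y'|\le k(Y-Y^*)^2+\mathfrak a\nu^2+C\varepsilon^2 .$$
During $J$, the process $\tilde Y$ visits each level in $(2\delta,Y^*-2\delta)$ at least $2(K^\delta_J-1)$ times. Put
$$F_\delta=4\sqrt k\int_{2\delta}^{Y^*-2\delta}(Y^*-z)\,dz=F^*\Big(1-\frac{4\delta}{Y^*}\Big).$$
Let $0<\delta'\le\delta$. Integrate the inequality and apply the area formula, using the count for $\delta$ on $(2\delta,Y^*-2\delta)$ and the count for $\delta'$ on the rest of $(2\delta',Y^*-2\delta')$. This gives
$$\mathcal E_J/\varepsilon\ \ge\ F_\delta\,\varepsilon K_J^\delta+(F_{\delta'}-F_\delta)\,\varepsilon K_J^{\delta'}-o_{\mathbb Q}(1).\tag{A.12}$$
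Adding (A.11) for $\delta'$, we obtain, for every $F>0$,
$$\frac{\mathcal E_J+\mathcal G_J}\varepsilon\ \ge\ \rho(F)|J|+(F_{\delta'}-F)\,\varepsilon K_J^{\delta'}+F_\delta\,\varepsilon\big(K_J^\delta-K_J^{\delta'}\big)-o_{\mathbb Q}(1).\tag{A.13}$$

**Proof of the upper bound in Theorem 2.** Take $\delta'=\delta$ and $F=F_\delta$ in (A.13), and let $\delta\downarrow0$. This yields
$$(\mathcal E_J+\mathcal G_J)/\varepsilon\ge\rho(F^*)|J|-o_{\mathbb Q}(1).\tag{A.14}$$
As $\Lambda\ge0$, it follows that $\liminf\mathbb E^{\mathbb Q}\Lambda/\varepsilon\ge\rho(F^*)T$. Apply this to pairs within $\varepsilon^2$ of $\Gamma^*$, which is finite by (A.4), and use (A.4) and (A.8). ∎

**Proof of Theorem 3.** For (b), (A.11) gives $\liminf\mathbb E^{\mathbb Q}\Lambda/\varepsilon\ge\rho(F)T$ for every $F$. As $F\to\infty$, $\rho(F)$ tends to $q\sigma^2/(2\theta)=\sigma^2Y^*/(4s)$. The claim follows from (A.4).

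For (a), Theorem 2 and (A.4) give $\mathbb E^{\mathbb Q}\Lambda/\varepsilon\le\rho(F^*)T+o(1)$. This proves the first two limits. Together with (A.14) and $\Lambda\ge0$, it also shows that $\Lambda/\varepsilon\to\rho(F^*)T$ in $L^1(\mathbb Q)$. Subtracting (A.14) for $(t,T]$, we find that the left side of (A.13) for $J=(0,t]$ is at most $\rho(F^*)t+o_{\mathbb Q}(1)$.

Fix $\iota\in(0,F^*)$, and take $\delta'\le\delta$ so small that $F_{\delta'}>F^*-\iota$. Use (A.13) with both levels equal to $\delta'$ and $F=F^*\pm\iota$. This gives
$$\frac{\rho(F^*+\iota)-\rho(F^*)}{F^*+\iota-F_{\delta'}}\,t-o_{\mathbb Q}(1)\ \le\ \varepsilon K_t^{\delta'}\ \le\ \frac{\rho(F^*)-\rho(F^*-\iota)}{F_{\delta'}-F^*+\iota}\,t+o_{\mathbb Q}(1).$$
Now use it with levels $\delta',\delta$ and $F=F_{\delta'}$. Each downcrossing of the wider band contains one of the narrower band, so
$$0\le\varepsilon\big(K_t^\delta-K_t^{\delta'}\big)\le\frac{\rho(F^*)-\rho(F_{\delta'})}{F_\delta}\,t+o_{\mathbb Q}(1).$$
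Let $\varepsilon\to0$, then $\delta'\to0$, then $\iota\to0$. By Lemma 1(iii), $\varepsilon K_t^\delta\to n(F^*)t$. By (A.8), $K_t^\delta/n^*\to t$.

This holds for every $\delta$, so (A.12) gives $\mathcal E_{(0,T]}/\varepsilon\ge F^*n(F^*)T-o_{\mathbb Q}(1)$. Consequently,
$$\mathcal G_{(0,T]}/\varepsilon\le\big(\rho(F^*)-F^*n(F^*)\big)T+o_{\mathbb Q}(1).$$
Comparison with (A.11) for $F=F^*$ shows that $R_{(0,T]}\to0$. Since $qh^2>\rho$, the second term of $R$ gives the claim on the time spent at a large mispricing. Since $u$ is strictly increasing on $[0,h]$, the first term gives the claim on $D_{t_i}$. By Section A.3, all these limits also hold under $\mathbb P^\nu$. ∎
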